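\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{Three-Dimensional Active Defense by Slow Defenders: Superlinear Team Size\\ and Critical Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slow defenders can stop a faster attacker by standing still. If the attacker strikes within the radius $R$, a defender intercepts within the radius $r$, and $n=R/r$, then $O(n)$ stationary defenders suffice in the plane and $O(n^2)$ in space. This article studies the least size $N^*$ of a mobile team that protects a surface target from one fully informed airborne attacker. The players obey simple motion with bounded speeds, the defender-to-attacker speed ratio is $\nu\in(0,1)$, and the target is no faster than the defenders. Firstly, the bound $N^*\le C_\nu n(\ln n)^{\lfloor1/(4\nu^2)\rfloor}$ is proved for every $\nu$. Then, the logarithms are shown to be necessary: for every $\varepsilon>0$, every sufficiently small $\nu$ and all sufficiently large $n$, $N^*\ge n(\ln n)^{(1-\varepsilon)/(4\nu^2)}$. A slow team must therefore have superlinear size, and the exponent $1/(4\nu^2)$ is asymptotically exact as $\nu\to0$. Finally, $\ln(N^*/n)$ is determined up to absolute constant factors, uniformly in small $\nu$ and large $n$. The team size drops from $n^{2-o(1)}$ to $n^{1+o(1)}$ at speed ratios of order $(\ln n)^{-1/2}$. It also follows that catching a robber of large fixed speed $V$ on the $n\times n\times n$ grid takes $n(\ln n)^{\Theta(V^2)}$ cops.
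\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ ship} or a ground vehicle may have to meet a fast aerial threat with interceptors that are numerous but slow. The resulting target--attacker--defender (TAD) game has one target ($T$), one attacker ($A$) and a team of defenders, none of which can overtake $A$. Before a guidance law is designed for such a team, one has to know how large the team must be.

For a defender as fast as $A$, the TAD game with simple motion~\cite{isaacs} has been analyzed in the plane, with point capture~\cite{liang,garcia} and with capture radii~\cite{shi}. Zhao, Ji and Zhao~\cite{zhao} placed $T$ on a surface and the other players above it. They showed that one equally fast defender directly below a sufficiently high attacker shields the entire surface~\cite[Prop.~5]{zhao}, and they left unequal speeds and several defenders open. Their shield copies the horizontal motion of $A$, which a slower defender cannot do.

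Slower pursuers have been studied in two settings. In continuous space, Hagedorn and Breakwell~\cite{hagedorn} treated the passage between two pursuers, and Chen and Xia~\cite{chen} designed a cooperative capture strategy in three dimensions. Chernous'ko~\cite{chernousko} showed that a faster evader escapes point capture by any finite team; see also~\cite{abrahamsen}. In these evasion strategies, the safety distance decays at least geometrically with the team size. On the $n\times n$ grid, Balister et al.~\cite{balister} proved that a sufficiently fast robber evades $\exp(c\ln n/\ln\ln n)$ cops. Gillott~\cite{gillott} obtained bounds of orders $n^{0.03}$ and $n^{0.999}$ for a speed-two game, and a subquadratic bound for a related covering game; see also the spy game of~\cite{cohen}. Against an infinitely fast robber, the cubic grid requires order $n^2$ cops~\cite{kinnersley}.

None of these works determines the team size in space at a finite speed ratio. Let $n=R/r$ be the ratio of the capture radii of $A$ and of a defender, and let $\nu$ be the ratio of the speeds of a defender and of $A$. A planar target is protected by a ring of $O(n)$ defenders, and a surface target by a dome of $O(n^2)$. For slow mobile defenders, neither order is correct, for the following reason. A defender that leans to the correct side of the predicted path can absorb a change of up to $2\nu$ in the velocity of $A$. A larger change has to be anticipated, and its time scale has to be guessed among about $\ln n$ possibilities. The squares of the velocity changes at separated scales add up to at most one on average. Hence $A$ can force about $1/(4\nu^2)$ guesses, each of which multiplies the team size by $\ln n$.

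This article proves both directions of this count. Its contributions are the following, where $T$ is no faster than the defenders.
\begin{enumerate}
\item Unlike the shield of~\cite{zhao}, the defense constructed here works for every $\nu\in(0,1)$. It uses at most $C_\nu n(\ln n)^{\lfloor1/(4\nu^2)\rfloor}$ defenders.
\item Compared with the sublinear teams evaded in the planar works~\cite{chernousko,balister,gillott}, an attacker in space defeats a superlinear team. For small $\nu$ and large $n$, at least $n(\ln n)^{(1-\varepsilon)/(4\nu^2)}$ defenders are needed. This is the main result. It fails in the plane, and its exponent matches the upper bound as $\nu\to0$.
\item For small $\nu$ and large $n$, the least team size $N^*$ satisfies $\ln(N^*/n)\asymp\nu^{-2}\ln(1+\nu^2\ln n)$ with absolute constants. This identifies $(\ln n)^{-1/2}$ as the order of the critical speed ratio.
\end{enumerate}

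Several known ideas are used. That a Lipschitz path is nearly straight at most places and scales is due to Dorronsoro~\cite{dorronsoro} and Jones~\cite{jones}. Assigning one agent to each pattern of prediction mistakes comes from online learning~\cite{bendavid}. Nested detours appear in~\cite{chernousko,bollobas,balister}, and weighting the remaining threats goes back to Erd\H{o}s and Selfridge~\cite{erdos}.

Section~\ref{sec:model} states the game. Sections~\ref{sec:def} and~\ref{sec:att} construct the strategies of the defenders and of the attacker. Section~\ref{sec:size} derives the team size, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{Game Model}

As in~\cite{zhao}, $T$ moves on the surface $\mathcal S=\{z=0\}$, and the other players move in the airspace $\mathcal H=\{z\ge0\}\subset\mathbb R^3$. There are $N$ defenders $D_1,\dots,D_N$. All paths are Lipschitz on $[0,\infty)$, with
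\begin{equation}\label{eq:dyn}
|\dot\x_A|\le1,\qquad|\dot\x_{D_i}|\le\nu,\qquad|\dot\x_T|\le\gamma,
\end{equation}
where $0<\nu<1$ and $0\le\gamma\le\nu$. Here $|\cdot|$ denotes the Euclidean norm, and also the length of an interval. In contrast to~\cite{zhao}, the speeds are only upper bounds, so a player may hover. Defenders may share a position.

$A$ is intercepted when $|\x_A-\x_{D_i}|\le r$ for some $i$. It wins if $|\x_A-\x_T|\le R$ occurs strictly before any interception. Throughout, $n=R/r\ge2$.

The team, which includes $T$, chooses its initial positions first. Knowing them, $A$ chooses a starting point at distance at least $2R$ from $T$. A team strategy is a nonanticipative map from the path of $A$ to the paths of the team. The \emph{team size} $N^*=N^*(n,\nu,\gamma)$ is the least $N$ for which some deployment and strategy leave $A$ no winning path. It is nonincreasing in $\nu$.

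\begin{problem}[Team Size]\label{prob:size}
For a fixed speed ratio $\nu$, find the growth of $N^*$ as $n\to\infty$.
\end{problem}

\begin{problem}[Critical Speed]\label{prob:speed}
Find the speed ratios $\nu=\nu(n)$ for which $n^{1+o(1)}$ defenders suffice.
\end{problem}

Stationary defenders whose capture balls cover the hemisphere of radius $3R/2$ about a stationary target give
\begin{equation}\label{eq:static}
N^*=O(n^2).
\end{equation}
All constants in $O(\cdot)$ are absolute.

\begin{remark}\label{rem:play}
The attacker of Section~\ref{sec:att} always fixes its path a constant time in advance. Against any team strategy it therefore generates a well-defined play, so its success gives a lower bound on $N^*$.
\end{remark}

\subsection{Mean Velocities}

Let $\langle\phi\rangle_I$ be the mean of a function $\phi$ on an interval $I$, and let $\mathsf M_h\phi(\tau)=\langle\phi\rangle_{[\tau-h,\tau]}$. For integrable $\phi\ge0$ and $y>0$, the maximal inequality of Riesz~\cite{riesz} states that
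\begin{equation}\label{eq:riesz}
\operatorname{meas}\Bigl\{\tau\Bigm|\sup_{h>0}\mathsf M_h\phi(\tau)>y\Bigr\}\le\frac1y\int\phi.
\end{equation}
Let $f:\mathbb R\to\mathbb R^3$ satisfy $|f|\le1$ and vanish outside an interval of length $R$. For $h_0>0$, $j\in\mathbb Z$ and an integer $p\ge1$, put
\[
h_j=2^{-j}h_0,\qquad g_{j,p}=\mathsf M_{h_{j+p}}f-\mathsf M_{h_j}f.
\]

\begin{lemma}\label{lem:mean}
(i) $\sum_j\int|g_{j,p}|^2\le(\sqrt p+4)^2R$.

(ii) If $I\subset[\tau-d,\tau]$, then
\[
\bigl|\langle g_{j,p}\rangle_I-\langle f\rangle_I+\mathsf M_{h_j}f(\tau)\bigr|\le\frac{h_{j+p}}{|I|}+\frac{2d}{h_j}.
\]
\end{lemma}

\begin{IEEEproof}
(i) The Fourier multiplier of $\mathsf M_h$ is $\varphi(h\omega)$, where $\varphi(x)=(1-e^{-ix})/(ix)$. It satisfies $|\varphi(x)-1|\le|x|/2$ and $|\varphi(x)|\le2/|x|$. For $\omega\ne0$, let $j_0$ be the least $j$ with $h_j|\omega|\le2$. The sequence $\varphi(h_j\omega)$ differs from the indicator of $\{j\ge j_0\}$ by at most $\sqrt{8/3}<2$ in $\ell^2$. Hence the sequence $\varphi(h_{j+p}\omega)-\varphi(h_j\omega)$ has $\ell^2$ norm at most $\sqrt p+4$, and Plancherel's theorem gives (i).

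(ii) Shifting $I$ by $x$ changes $\langle f\rangle_I$ by at most $2x/|I|$. Averaging over $x\in[0,h_{j+p}]$ gives the first term. The second follows because $\mathsf M_hf$ is $(2/h)$-Lipschitz.
\end{IEEEproof}

\section{Strategies of the Defenders}\label{sec:def}

In this section, $T$ stays at rest, and $\mathcal B$ is the ball of radius $2R$ about it. A team \emph{guards} $\mathcal B$ if every attacker that spends a time interval $\mathcal W$ of length $R$ in $\mathcal B$ is intercepted during $\mathcal W$. A winning attacker spends its last $R$ units of time in $\mathcal B$, so a guarding team protects $T$. The constraint $z\ge0$ may be ignored for the defenders, since projection onto $\mathcal H$ increases neither their speeds nor their distances to $A$.

\subsection{Missions}

Choose $h_0\le R/4$, and let $k$ be the least positive integer with $8h_k\le r$. Then $2^k\le4n$. Let $\Delta$ be one of $h_k,h_{k+1},\dots$. A \emph{slot} is a time $\tau\ge2h_0$ in $\Delta\mathbb Z$. For a slot $\tau$, let $t_j=\tau-h_j$, call $[t_j,t_{j+1}]$ \emph{step} $j$, and put
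\[
\hat v_j=\frac{\x_A(t_j)-\x_A(t_{j-1})}{h_j},\qquad P_j=\x_A(t_j)+h_j\hat v_j.
\]
The point $P_j$ is a prediction of $\x_A(\tau)$ that is available at $t_j$, and $|P_j-\x_A(\tau)|\le2h_j$.

A \emph{program} consists of a station and a causal rule for flying from it during $[t_0,\tau]$. If the rule ever demands a speed above $\nu$, the defender stops. It returns to its station during $[\tau,\tau+h_0]$, and repeats the program for the slot $\tau+2h_0$. Thus $2h_0/\Delta$ defenders execute one program for all slots.

Fix a path of $A$ and an interval $\mathcal W$ as above. Let $f=\dot\x_A$ on $\mathcal W$ and $f=0$ elsewhere. A slot is \emph{admissible} if $[\tau-2h_0,\tau]\subset\mathcal W$. The task is to find a short list of programs, independent of the path, one of which intercepts $A$ at some admissible slot.

\begin{proposition}\label{prop:uniform}
With $K=\lceil6\cdot10^4/\nu^2\rceil$,
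\[
N^*\le O(\nu^{-3})\,n\Bigl[e\Bigl(1+\frac{6\log_2(4n)}K\Bigr)\Bigr]^K.
\]
\end{proposition}

\begin{IEEEproof}
Take $h_0=R/4$ and $\Delta=h_k$. By Lemma~\ref{lem:mean}(i), $\sum_j|g_{j,1}|^2\le50$ at some time in the second half of $\mathcal W$. Since $g_{j-1,1}$ is $(3/h_j)$-Lipschitz, an admissible slot $\tau$ within $\Delta$ of that time satisfies $\sum_{j=0}^{k-1}|g_{j-1,1}(\tau)|^2\le100$.

Note that $\x_A(\tau)-P_j=2h_jg_{j-1,1}(\tau)$. Let $z_j\in\mathbb Z^3$ be nearest to $12g_{j-1,1}(\tau)/\nu$, and put $Q_j=P_j+\nu h_jz_j/6$. Then
\begin{equation}\label{eq:Q}
|Q_j-\x_A(\tau)|\le\nu h_j/6.
\end{equation}
One of $O(\nu^{-3})$ fixed stations $Q_{-1}$ satisfies \eqref{eq:Q} for $j=-1$. In step $j$, which lasts $h_j/2$, the defender flies from $Q_{j-1}$ to $Q_j$, a distance of at most $\nu h_j/2$. At $t_k$ it is within $2h_k\le r$ of $A$.

The program is given by $Q_{-1}$ and $(z_0,\dots,z_{k-1})\in\mathbb Z^{3k}$. Rounding at most doubles the modulus of a coordinate, so the $\ell^1$ norm of this vector is at most $\sum|z_j|^2\le K$. There are at most $\binom{6k+K}K\le[e(1+6k/K)]^K$ such vectors.
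\end{IEEEproof}

\subsection{Anticipated and Observed Turns}

In Proposition~\ref{prop:uniform}, the program names the step of every prediction error. The next strategy names only the steps of the velocity changes that exceed about $2\nu$, and it detects the others in flight.

\begin{theorem}[Sufficient team]\label{thm:upper}
For every $\nu\in(0,1)$, there is $C_\nu$ such that $\mathcal B$ is guarded by at most
\[
C_\nu\,n(\ln n)^{K},\qquad K=\lfloor1/(4\nu^2)\rfloor,
\]
defenders. In particular, $N^*$ does not exceed this number.
\end{theorem}

\begin{IEEEproof}
Let $\delta>0$ be small in terms of $\nu$, and let $h_0=\delta R$. Choose an integer $q$ with $2^{-q}\le\delta\nu$, and then an integer $p$ with
\begin{equation}\label{eq:p}
(\sqrt p+4)^2\le(1+\delta)(p-2q-1).
\end{equation}
Put $\xi=\delta\nu/p$, choose an integer $l$ with $2^{-l}\le\xi^2/12$, and let $\Delta=h_{k+l}$. There are at least $(1-3\delta)R/\Delta$ admissible slots.

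\emph{1) Alarms.} Fix an admissible slot $\tau$. For $1\le j<k$, the \emph{alarm} of step $j$ is the first time $t$ in that step at which
\[
|\x_A(t)-\x_A(t_j)-(t-t_j)\hat v_j|=\xi h_j.
\]
If there is no such time, the step is \emph{silent}. Since $P_{j+1}=\x_A(t_j)+h_j\hat v_{j+1}$, a silent step satisfies
\begin{equation}\label{eq:silent}
|\hat v_{j+1}-\hat v_j|\le2\xi,\qquad|P_{j+1}-P_j|\le2\xi h_j.
\end{equation}
If the steps $j,\dots,j+q$ are all silent, it follows that
\begin{equation}\label{eq:accurate}
|P_j-\x_A(\tau)|\le4\xi h_j+2h_{j+q+1}=O(\delta\nu)h_j.
\end{equation}

List step $0$ and the steps with alarms in increasing order. Cut the list into \emph{clusters} wherever two consecutive members differ by more than $p$. Consider a cluster other than the initial one. Its first step $i$ follows $p$ silent steps. Let $t$ be the alarm of step $i$, and define the \emph{turn} of the cluster as
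\[
U=\langle f\rangle_{[t,\tau]}-\hat v_i.
\]
The cluster is \emph{cheap} if $|U|\le2(1-\sqrt\delta)\nu$, and \emph{costly} otherwise. Let $M(\tau)$ be the number of alarms and $K(\tau)$ the number of costly clusters.

\emph{2) Number of alarms.} Let $t$ be an alarm in step $j$, and put $I_1=[t_{j-1},t_j]$ and $I_2=[t_j,t]$. Then
\[
|I_2|\,\bigl|\langle f\rangle_{I_2}-\langle f\rangle_{I_1}\bigr|=\xi h_j.
\]
Hence $|I_2|\ge\xi h_j/2$, and the two means differ by at least $2\xi$. By Lemma~\ref{lem:mean}(ii), the means of $g_{j-l,2l}$ on $I_1$ and $I_2$ differ by at least $\xi$. Therefore
\[
\int_{\tau-2h_j}^{\tau}|g_{j-l,2l}|^2\ge\xi^3h_j/8.
\]
Each time lies in $[\tau-2h_j,\tau]$ for at most $3h_j/\Delta$ slots. Summing over $\tau$ and $j$ and using Lemma~\ref{lem:mean}(i), the mean of $M(\tau)$ over the admissible slots is at most a constant $M_0=M_0(\delta,\nu)$.

\emph{3) Number of costly clusters.} Let a costly cluster begin with the alarm $t=\tau-h$ in step $i$, and let
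\begin{equation}\label{eq:range}
i-p+q+1\le j\le i-q-1.
\end{equation}
By \eqref{eq:accurate} and \eqref{eq:silent},
\[
\mathsf M_{h_j}f(\tau)=\hat v_j+O(\delta\nu)=\hat v_i+O(\delta\nu).
\]
Moreover, $h_{j+p}/h$, $h/h_j$ and $\Delta/h$ are at most $\delta\nu$. For every $\tau'\in(\tau-\Delta,\tau]$, Lemma~\ref{lem:mean}(ii) thus gives $\langle g_{j,p}\rangle_{[t,\tau']}=U+O(\delta\nu)$, and so
\[
\sup_{h'>0}\mathsf M_{h'}\bigl(|g_{j,p}|^2\bigr)(\tau')>4(1-2\sqrt\delta)^2\nu^2.
\]
The range \eqref{eq:range} has $p-2q-1$ elements, and the ranges of different clusters are disjoint. By \eqref{eq:riesz} and Lemma~\ref{lem:mean}(i),
\[
\Delta(p-2q-1)\sum_\tau K(\tau)\le\frac{(\sqrt p+4)^2R}{4(1-2\sqrt\delta)^2\nu^2}.
\]
By \eqref{eq:p}, the mean of $K(\tau)$ is at most $(1+O(\sqrt\delta))/(4\nu^2)$. For small $\delta$, the mean of $K(\tau)+\delta M(\tau)/M_0$ is therefore less than $K+1$. Fix an admissible slot with $K(\tau)\le K$ and $M(\tau)\le M=(K+1)M_0/\delta$.

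\emph{4) Flight.} Give each cheap cluster an \emph{offset} $w\in\xi\mathbb Z^3$ with $|w-U/2|\le\xi$, and each costly cluster the offset $0$. The defender is \emph{in position} at $t_j$ with offset $w$ if it is within $\xi h_j$ of $P_{j-1}+h_jw$. It is then within $6h_j$ of $\x_A(\tau)$.

The defender alternates between cruising and dashing. When it \emph{cruises} in step $j$, it starts in position and flies uniformly toward $P_j+h_{j+1}w$, to arrive at $t_{j+1}$. If step $j-1$ is silent, then by \eqref{eq:silent} its speed is at most $|w|+O(\xi)\le\nu$, and
\begin{equation}\label{eq:cruise}
\x_D(t)=P_j+(\tau-t)w+O(\xi h_j).
\end{equation}

There is one \emph{dash} per cluster. If the cluster runs from step $i$ to step $i'$, let $e=i'+q+2$. The dash is a uniform straight flight that ends in position at $t_e$, with the offset of the next cluster, or with offset $0$ if there is none. The defender then cruises until the next dash, or until $t_k$. A dash starts as follows.
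\begin{itemize}
\item For the initial cluster, it starts at $t_0$, from a station within $\xi h_0$ of $\x_A(\tau)$.
\item For a costly cluster, it starts at $t_{i-q}$. By \eqref{eq:accurate}, the defender is then within $O(\delta\nu)h_{i-q}$ of $\x_A(\tau)$.
\item For a cheap cluster, it starts at the first alarm $t=\tau-h$. There $\x_A(\tau)=P_i+hU+O(\xi h)$. By \eqref{eq:cruise}, the defender is within $h|U|/2+O(\xi h)$ of $\x_A(\tau)$.
\end{itemize}
Since $p>2q+1$, the dashes do not overlap, and every cruising step follows a silent step. In each of the three cases, the dash starts at a time $\tau-h$ with $h_e\le\delta\nu h$, and its speed is at most
\[
\frac{(1-\sqrt\delta+O(\delta))\nu h+6h_e}{h-h_e}\le\nu.
\]
Eventually the defender is in position at some $t_j$ with $j\ge k$. Its distance to $A$ is then at most $7h_j\le r$.

\emph{5) Number of programs.} A dash that starts in step $j$ has $e-j\le pM+2q+2$. Its end point can be taken as $\x_A(t_j)+\xi h_ez$, with $z\in\mathbb Z^3$ bounded in terms of $\delta$ and $\nu$. The station can be taken in $\xi h_0\mathbb Z^3$. The program records the station and, for each of the at most $M+1$ clusters in order, its type, its offset, $e-j$ and $z$. The number of choices for these data does not depend on $n$.

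The dash of a cheap cluster starts at the first alarm after the preceding dash, which the defender observes. Thus the index $i$ has to be recorded only for the costly clusters. There are at most $C(\delta,\nu)k^K$ programs, and each needs $2h_0/\Delta\le2^{l+3}n$ defenders.
\end{IEEEproof}

\begin{remark}
For $\nu>1/2$, Theorem~\ref{thm:upper} gives $N^*\le C_\nu n$, the order of the planar ring. The defenders observe only $A$ and do not communicate.
\end{remark}

\section{Strategy of the Attacker}\label{sec:att}

This section shows that $A$ can follow a gently curved route through a superlinear team. The players move in all of $\mathbb R^3$; the target returns in Section~\ref{sec:size}.

\begin{theorem}[Evasion along a route]\label{thm:evade}
For every sufficiently small $\delta>0$ with $1/\delta\in\mathbb N$, there are $\lambda>1$, $m_0\in\mathbb N$ and $\nu_0>0$ with the following property. Let $\nu\le\nu_0$ and $\ell_0>0$, let $K$ and $m$ be positive integers, let $k=Km$, and suppose that
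\begin{equation}\label{eq:hyp}
\begin{gathered}
K\le\frac{1-2\sqrt\delta}{4\nu^2},\qquad r\le\delta^3\nu\ell_0\lambda^{-k},\\
N\le\frac{\lambda^k}5\Bigl(1+\frac m{m_0}\Bigr)^K.
\end{gathered}
\end{equation}
Let $\Gamma_0:[0,\infty)\to\mathbb R^3$ be a smooth unit-speed curve of curvature at most $\delta^3\nu/\ell_0$. Then $A$, having seen the initial positions of the $N$ defenders, has a starting point and a strategy with which it is never intercepted and
\[
|\x_A(t)-\Gamma_0(s_0(t))|\le\ell_0/4,\qquad t\ge0.
\]
Here $s_0$ is continuous and increasing, $s_0(0)=0$ and $s_0(5\ell_0/\delta)\ge3\ell_0$.
\end{theorem}

The constants are chosen in the order $\delta$, $\lambda$, $m_0$, $\nu_0$. Each of $1/\lambda$, $1/m_0$ and $\nu_0$ is sufficiently small in terms of the earlier ones. The construction continues regardless of interceptions, and it is shown at the end that none occurs.

\subsection{Nested Routes}

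The route is deformed at the \emph{levels} $j=0,\dots,k-1$. Level $j$ lies in \emph{block} $b$ if $bm\le j<(b+1)m$. Put
\begin{equation}\label{eq:par}
\begin{gathered}
\ell_j=\lambda^{-j}\ell_0,\qquad\beta=\delta^3\lambda\nu,\qquad\rho_j=11\nu\ell_j/\delta,\\
v_b^2=1-4(1+\sqrt\delta)\nu^2(K-b),\qquad0\le b\le K,\\
\mu_b=\nu/v_b,\qquad\alpha_b=2(1+7\delta)\mu_b.
\end{gathered}
\end{equation}
Then $\delta\le v_b\le v_K=1$ and $\rho_j\le\beta\ell_j$, and $\beta$ is as small as needed. The number $v_b$ will bound from below the speed at which $A$ advances along the routes of block $b$.

Level $j$ receives a unit-speed curve $\Gamma_j$, whose parameter axis is divided into the \emph{segments} $\sigma_I=[I\ell_j,(I+1)\ell_j)$, $I\ge0$. It adds a displacement $u_j=d_j+w_j$, and $\Gamma_{j+1}$ is $\Gamma_j+u_j$ parametrized by arc length. The attacker flies $\x_A(t)=\Gamma_k(t)$. The parameter on $\Gamma_j$ that corresponds to the time $t$ is denoted by $s_j(t)$.

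The first displacement is the \emph{dodge}
\[
d_j(s)=\sum_{I\ge0}e_I\,\chi(s/\ell_j-I),\qquad|e_I|\le\beta\ell_j.
\]
Here $\chi\ge0$ is a fixed smooth function, supported in $[-3/4,3/4]$, whose integer translates sum to one. Within $\ell_j/4$ of $\sigma_I$, the dodge is a convex combination of $e_I$ and $e_{I+1}$. Write $\tilde\Gamma_j=\Gamma_j+d_j$.

The second displacement $w_j$ is a sum of \emph{breaks} with nonoverlapping supports. In block $b$, a break that starts on $\sigma_I$ is
\[
\alpha_b\ell_j\,\psi(s/\ell_j-I)\,\mathbf n,
\]
where $\mathbf n$ is a unit vector orthogonal to $\Gamma_j'(I\ell_j)$. The smooth function $\psi$ is supported in $[0,1/\delta]$ and satisfies
\begin{equation}\label{eq:psi}
\begin{gathered}
0\le\psi\le2,\qquad|\psi'|\le1,\qquad\textstyle\int\psi'^2\le1+O(\delta),\\
\psi(x)\ge x-\delta^2\quad\text{for }0\le x\le1.
\end{gathered}
\end{equation}
It is obtained by smoothing a ramp of slope one and height one that is followed by a slow linear return to zero.

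Since $\lambda$ is large, $|w_j|\le5\nu\ell_j/\delta\le\beta\ell_j$, and
\begin{equation}\label{eq:u}
|u_j|\le2\beta\ell_j,\quad|u_j'|=O(\beta),\quad|u_j''|=O(\beta/\ell_j).
\end{equation}
The map between the parameters of consecutive levels, and its inverse, are therefore $2$-Lipschitz. The maximal curvature $\kappa_j$ of $\Gamma_j$ obeys $\kappa_{j+1}\le2\kappa_j+O(\beta/\ell_j)$. By induction and \eqref{eq:u},
\begin{equation}\label{eq:close}
\kappa_j=O(\delta^3\nu/\ell_j),\qquad|\x_A(t)-\Gamma_j(s_j(t))|\le4\beta\ell_j.
\end{equation}
On an interval of length $2\ell_j$, both $\Gamma_j'$ and $\tilde\Gamma_j'$ stay within $O(\beta)$ of one unit vector. In particular, their chords there are at least half as long as the parameter difference.

\subsection{Marks, Dodges and Breaks}

A \emph{mark} at level $j$ consists of a defender and a location $s$ on the axis of $\Gamma_j$. It records that this defender might intercept $A$ near $s$. At level $0$, every defender has a mark at every nonnegative multiple of $\ell_0/4$. A level may delete or move a mark, but it never creates one. The remaining marks pass to the next level through the parameter map.

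Every mark is \emph{fresh} or \emph{spent}, and it has a weight. Let
\[
\omega_b=13\lambda\ell_k(1+m/m_0)^{b-K},\qquad0\le b\le K.
\]
At the start of block $b$, all marks are declared fresh and weigh $\omega_b$. At level $j$ of this block, put $h=m_0+(b+1)m-j-1$. A fresh mark enters the level with weight $m_0\omega_{b+1}/(h+1)$. If it stays fresh, it leaves with weight $m_0\omega_{b+1}/h$. A spent mark weighs $\omega_{b+1}$. As $h$ decreases from $m_0+m-1$ to $m_0$, all marks weigh $\omega_{b+1}$ at the end of the block.

Let $W(\sigma)$ be the total weight of the marks that enter level $j$ in the segment $\sigma$. The segment is \emph{heavy} if $W(\sigma)>\ell_j$. Two rules are applied to each segment. Below, $\ell=\ell_j$, $\rho=\rho_j$ and $\mu=\mu_b$, and all locations are nonnegative.

\emph{Dodge rule for $\sigma_I$.} This rule is applied when $s_j(t)=(I-3)\ell$. For each mark in $\sigma_I$, $A$ observes the current position $y$ of its defender. The mark, located at $s$, \emph{survives} if
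\begin{equation}\label{eq:survive}
|\tilde\Gamma_j(s')-y|\le\rho\quad\text{for some }s'\text{ with }|s'-s|\le\ell/4.
\end{equation}
This is decided once $e_I$ and $e_{I+1}$ are known. A surviving mark moves to the least such $s'$, and the other marks are deleted. If neither $\sigma_{I-1}$ nor $\sigma_I$ is heavy, $A$ sets $e_I=0$. Otherwise it chooses $e_I$ by the following lemma.

\begin{lemma}\label{lem:dodge}
Let $q_0=3000\,\delta^{-8}\lambda^{-2}$. The vectors $e_I$ can be chosen in this order so that the survivors of every heavy segment $\sigma$ weigh at most $9q_0W(\sigma)$.
\end{lemma}

\begin{IEEEproof}
First let $e_I$ and $e_{I+1}$ be independent and uniform in the ball of radius $\beta\ell$, and fix a mark of $\sigma_I$. Every $s'$ in \eqref{eq:survive} belongs to the nonrandom set
\[
\{s'\mid|s'-s|\le\ell/4,\ |\Gamma_j(s')-y|\le2\beta\ell\},
\]
whose diameter is at most $8\beta\ell$. If this set is nonempty, fix a point $s^\circ$ in it. On the set,
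\[
\tilde\Gamma_j(s')=\Gamma_j(s^\circ)+d_j(s^\circ)+(s'-s^\circ)\Gamma_j'(s^\circ)+O(\beta^2\ell),
\]
and the error is less than $\rho$ because $\nu$ is small. Survival thus forces $d_j(s^\circ)$ to lie within $2\rho$ of a fixed line. One of $e_I$ and $e_{I+1}$ has a coefficient of at least $1/2$ in $d_j(s^\circ)$. Given the other vector, it must lie within $4\rho$ of a line. This has probability at most $24(\rho/\beta\ell)^2\le q_0$.

Now choose $e_I$ subject to two conditions. If $\sigma_{I-1}$ is heavy, its survivors must weigh at most $9q_0W(\sigma_{I-1})$. If $\sigma_I$ is heavy, the expected weight of its survivors, over a uniform $e_{I+1}$, must be at most $3q_0W(\sigma_I)$. By Markov's inequality and the second condition for $e_{I-1}$, each condition excludes at most a third of the ball. A valid $e_I$ therefore exists.
\end{IEEEproof}

\emph{Break rule for $\sigma_I$.} This rule is applied when $s_j(t)=(I-\delta^2)\ell$, to the fresh marks whose new locations lie in $\sigma_I$. For each of them, $A$ again observes the position $y$ of the defender. A mark at $s=(I+x)\ell$ is \emph{on course} if
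\begin{equation}\label{eq:course}
|\tilde\Gamma_j(s')-y|\le\mu(x+3\delta^2)\ell
\end{equation}
for some $s'$ with $|s'-s|\le4\rho$, and \emph{off course} otherwise. Let $F$ be the number of these fresh marks, and $F'$ the number of those off course.
\begin{itemize}
\item[(a)] If a break started on one of the preceding $1/\delta-1$ segments, no break starts, and all marks are kept.
\item[(b)] Otherwise, if $F'\ge F/(h+1)$, no break starts, and the marks off course are deleted.
\item[(c)] Otherwise, a break starts on $\sigma_I$. The marks off course become spent, and the marks on course with $x\ge\delta$ are deleted.
\end{itemize}
Thus $A$ flies on when enough defenders have left its route, and it breaks when almost none have.

A rule scheduled at a negative parameter is applied at $t=0$. Simultaneous rules are applied from coarse to fine levels, and within a level in the order of their schedule.

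\begin{lemma}\label{lem:inv}
(i) The rules are causal, and the path of $A$ on $[0,t+5\ell_k]$ is determined by the observations up to time $t$.

(ii) $W(\sigma)\le12\lambda\ell_j$ for every segment of every level $j\le k$. In particular, no mark reaches level $k$.

(iii) The dodge rule removes a weight of at least $\ell_j/2$ from each heavy segment. The break rule does not increase the weight of a segment in case (b), and increases it by at most $6\ell_j/m_0$ in cases (a) and (c).
\end{lemma}

\begin{IEEEproof}
(i) Suppose that $\Gamma_j$ and the marks entering level $j$ are known up to $s_j(t)+5\ell_j$ at each time $t$. This holds for $j=0$, and it suffices for the dodge rule. When the break rule for $\sigma_I$ is due, $e_{I+2}$ has been chosen, so all marks that move into $\sigma_I$ are known. Hence $u_j$ and the outgoing marks are known up to $s_j(t)+\delta^2\ell_j$. On the next level, this reaches at least $\delta^2\ell_j/2\ge5\ell_{j+1}$ ahead.

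(ii) and (iii). At level $0$, $W(\sigma)=4N\omega_0\le12\lambda\ell_0$ by \eqref{eq:hyp}. Assume the bound at level $j$. By Lemma~\ref{lem:dodge}, the survivors of a heavy segment weigh at most $108q_0\lambda\ell_j\le\ell_j/2$. Those of any other segment weigh at most $\ell_j$. After the marks have moved, each segment therefore carries a weight $W'\le3\ell_j$.

In case (b), $(F-F')/h\le F/(h+1)$, so the weight does not increase. In cases (a) and (c), the marks that stay fresh gain at most $W'/m_0$ in total. The newly spent marks weigh
\[
F'\omega_{b+1}\le F\omega_{b+1}/(h+1)\le W'/m_0.
\]
This proves (iii), and each segment passes on a weight of at most $6\ell_j$. A segment of level $j+1$ receives marks from at most two segments, so its weight is at most $12\ell_j=12\lambda\ell_{j+1}$. Finally, a single mark at level $k$ would weigh $\omega_K=13\lambda\ell_k$.
\end{IEEEproof}

\begin{remark}
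The third dimension enters through Lemma~\ref{lem:dodge}. From one level to the next, the defenders can raise their weight per unit length by a factor of order $\lambda$, whereas a dodge divides it by a factor of order $\lambda^2$. In the plane, the second factor is also of order $\lambda$.
\end{remark}

\subsection{Flight Time}

Every deformation lengthens the route and gives the defenders more time. The next lemma bounds this delay at all scales. The dodges are charged to the weight that they remove, and the breaks of one block are shown to start on almost disjoint parts of the route.

\begin{lemma}\label{lem:time}
Let level $j$ lie in block $b$, and let $J$ be an interval of its axis with $|J|\le5\ell_j$. Whatever the defenders do, $s_j(t)$ crosses $J$ in a time of at most $|J|/v_b+\delta^3\ell_j$.
\end{lemma}

\begin{IEEEproof}
Let $J_i$ be the image of $J$ at level $i\ge j$, so that the time is $|J_k|$. Among the segments contained in $J_i$, let $H_i$ be the total length of the heavy ones, and $B_i$ the total length of those on which a break starts. For $b\le c\le K$, put $L_c=|J_{\max(j,cm)}|$, and let $L=\max_cL_c$.

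\emph{1) Length added at one level.} Let level $i$ lie in block $c$. Since $|\Gamma_i'+u_i'|\le1+\Gamma_i'\cdot u_i'+|u_i'|^2/2$, integration by parts gives
\begin{equation}\label{eq:len0}
|J_{i+1}|-|J_i|\le4\beta\ell_i+\int_{J_i}\Bigl(\kappa_i|u_i|+\tfrac12|u_i'|^2\Bigr).
\end{equation}
The integrand is $O(\beta^2)$ everywhere. The dodge vanishes outside the heavy segments and their neighbors. On the remaining segments, by \eqref{eq:psi} and \eqref{eq:close}, one break contributes at most
\[
\tfrac12(1+O(\delta))\alpha_c^2\ell_i+2\kappa_i\alpha_c\ell_i^2/\delta=(2+O(\delta))\mu_c^2\ell_i.
\]
The maneuvers that reach across an end of $J_i$ contribute $O(\beta^2\ell_i)$. Hence
\begin{equation}\label{eq:len}
\begin{aligned}
|J_{i+1}|-|J_i|&\le(2+O(\delta))\mu_c^2B_i\\
&\quad+O(\beta^2)H_i+O(\beta)\ell_i.
\end{aligned}
\end{equation}

\emph{2) Breaks.} Let a break start on $\sigma_I$ at level $i$. After this level, the interval $Y=[(I+\delta)\ell_i,(I+1)\ell_i)$ contains no fresh mark. Call $[(I+2\delta)\ell_i,(I+1-\delta)\ell_i]$ the \emph{core} of the break.

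A break at a finer level of the same block starts on a segment that contains a fresh mark, because $F>0$ in case (c). This mark left level $i$ fresh, hence outside $Y$, and it has moved by at most $\ell_{i'}/4$ at each later level $i'$. Pulled back to level $i$, that segment therefore lies within
\[
2\sum_{i'>i}2^{i'-i}\ell_{i'}\le8\ell_i/\lambda<\delta\ell_i
\]
of the complement of $Y$, and it misses the core.

The cores of block $c$ thus have disjoint images at level $(c+1)m$. By \eqref{eq:u} and \eqref{eq:close}, the ends of the image of a level-$i$ core are at least $(1-3\delta-O(\beta))\ell_i\ge(1-4\delta)\ell_i$ apart in space. Consequently,
\begin{equation}\label{eq:pack}
\sum_{i\ge j\text{ in block }c}B_i\le\frac{L_{c+1}}{1-4\delta}.
\end{equation}

\emph{3) Dodges.} Let $W_i$ be the weight that enters level $i$ in $J_i$. A break affects $1/\delta$ segments, and the segments near the ends of $J_i$ add a weight of $O(\ell_i)$. By Lemma~\ref{lem:inv}(iii),
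\[
W_{i+1}\le W_i-\frac{H_i}2+\frac{6B_i}{\delta m_0}+O(\ell_i).
\]
Also $W_j=O(\lambda\ell_j)$ by Lemma~\ref{lem:inv}(ii), and $\sum_iB_i\le2KL$ by \eqref{eq:pack}. Summation gives
\[
\sum_iH_i\le O(\lambda\ell_j)+\frac{24KL}{\delta m_0}.
\]
Let $E_c$ be the sum of the last two terms of \eqref{eq:len} over the levels $i\ge j$ of block $c$. Since $\beta^2K\le\lambda^2$,
\begin{equation}\label{eq:E}
\sum_cE_c\le O(\beta+\beta^2\lambda)\ell_j+O\Bigl(\frac{\lambda^2}{\delta m_0}\Bigr)L\le\delta^6(\ell_j+L),
\end{equation}
by the choice of $m_0$ and $\nu_0$.

\emph{4) Summation over the blocks.} By \eqref{eq:len} and \eqref{eq:pack}, there is an absolute constant $C$ such that
\[
\bigl(1-(2+C\delta)\mu_c^2\bigr)L_{c+1}\le L_c+E_c.
\]
For small $\nu$, $v_{c+1}^2\le(1+\delta)v_c^2$. Since $\delta$ is small, \eqref{eq:par} gives
\[
\frac{v_c}{v_{c+1}}\le1-\frac{2(1+\sqrt\delta)\nu^2}{v_{c+1}^2}\le1-(2+C\delta)\mu_c^2.
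\]
Thus $L_{c+1}/v_{c+1}\le L_c/v_c+E_c/\delta$. With $L_b=|J|$, $v_c\le1$ and \eqref{eq:E},
\[
L\le|J|/v_b+\delta^5(\ell_j+L).
\]
This first gives $L\le6\ell_j/\delta$, and then $|J_k|\le L\le|J|/v_b+\delta^3\ell_j$.
\end{IEEEproof}

\subsection{Absence of Interception}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:evade}]
The claims on $s_0$ and on the distance to $\Gamma_0$ follow from Lemma~\ref{lem:time} and \eqref{eq:close}. Suppose that a defender $D$ is within $r$ of $A$ at a time $t^*$. It is shown by induction that a mark of $D$ enters each level $j\le k$ within $\ell_j/4$ of $s_j(t^*)$. This holds for $j=0$, and for $j=k$ it contradicts Lemma~\ref{lem:inv}(ii).

Assume it at a level $j<k$ in block $b$. Write $s^*=s_j(t^*)$, and omit the indices of $\ell_j$, $\rho_j$, $\mu_b$ and $\alpha_b$. By \eqref{eq:close} at level $j+1$ and by \eqref{eq:hyp},
\begin{equation}\label{eq:hit}
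|\tilde\Gamma_j(s^*)+w_j(s^*)-\x_D(t^*)|\le4\beta\ell_{j+1}+r\le5\delta^3\nu\ell.
\end{equation}

Consider the dodge rule. The observation precedes $t^*$, by at most $17\ell/4$ in the parameter $s_j$. By Lemma~\ref{lem:time}, it does so by at most $5\ell/\delta$ in time. The observed position $y$ therefore satisfies
\[
|\tilde\Gamma_j(s^*)-y|\le5\nu\ell/\delta+|w_j(s^*)|+5\delta^3\nu\ell\le\rho.
\]
The mark survives. Its new location $s$ has $|\tilde\Gamma_j(s)-\tilde\Gamma_j(s^*)|\le2\rho$, so $|s-s^*|\le4\rho$.

Consider next the break rule, which never deletes a spent mark. Let the mark be fresh, with $s=(I+x)\ell$ and $0\le x<1$. As $4\rho<\delta^2\ell$, the new observation $y$ precedes $t^*$. By Lemma~\ref{lem:time}, the elapsed time is at most
\[
(x\ell+\delta^2\ell+4\rho)/v_b+\delta^3\ell.
\]
Moreover, $|w_j(s^*)-w_j(s)|\le4\alpha\rho$. Since $\rho/\ell$ is arbitrarily small, \eqref{eq:hit} yields
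\begin{equation}\label{eq:reach}
|\tilde\Gamma_j(s^*)+w_j(s)-y|\le\mu(x+3\delta^2)\ell.
\end{equation}
In case (a), the mark is kept. In case (b), $w_j(s)=0$, so the mark is on course by \eqref{eq:reach} and is kept. In case (c), it is kept if it is off course. Suppose that it is on course, with $s'$ as in \eqref{eq:course}. Then
\[
|w_j(s)+\tilde\Gamma_j(s^*)-\tilde\Gamma_j(s')|\le2\mu(x+3\delta^2)\ell.
\]
The component of $\tilde\Gamma_j(s^*)-\tilde\Gamma_j(s')$ along $\mathbf n$ is $O(\beta\rho)\le\delta^2\mu\ell$. By \eqref{eq:psi}, it follows that
\[
2(1+7\delta)\mu(x-\delta^2)\le2\mu(x+4\delta^2).
\]
This forces $x<\delta$, so the mark is kept in this case too.

The mark thus enters level $j+1$ within $8\rho\le\ell_{j+1}/4$ of $s_{j+1}(t^*)$, which closes the induction.
\end{IEEEproof}

\section{Team Size and Critical Speed}\label{sec:size}

\subsection{Fixed Speed Ratio}

The next theorem answers Problem~\ref{prob:size} for slow defenders.

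\begin{theorem}[Team size]\label{thm:main}
For every $\varepsilon\in(0,1)$, there is $\nu_\varepsilon>0$ such that, for $0<\nu\le\nu_\varepsilon$, $0\le\gamma\le\nu$ and all $n\ge n_0(\varepsilon,\nu)$,
\[
n(\ln n)^{(1-\varepsilon)/(4\nu^2)}\le N^*\le C_\nu\,n(\ln n)^{1/(4\nu^2)}.
\]
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:evade} with $\ell_0=R$. Let $\Gamma_0$ be a horizontal ray at height $R/2$ such that $\Gamma_0(3R)$ lies above $\x_T(0)$. Then $A$ starts more than $2R$ from $T$ and stays in $\mathcal H$. It reaches $s_0=3R$ by the time $5R/\delta$, and at that moment
\[
|\x_A-\x_T|\le R/4+R/2+5\nu R/\delta\le R.
\]
By Lemma~\ref{lem:inv}(i) and Remark~\ref{rem:play}, every team that satisfies \eqref{eq:hyp} loses. Take
\[
m=\bigl\lfloor\log_\lambda(\delta^3\nu n)/K\bigr\rfloor.
\]
Whenever $m\ge1$ and $K$ is a positive integer as in \eqref{eq:hyp}, this gives
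\begin{equation}\label{eq:master}
N^*\ge\frac{\delta^3\nu}5\,n\Bigl(\frac{1+m/m_0}\lambda\Bigr)^K.
\end{equation}
Now choose $\delta$ with $3\sqrt\delta\le\varepsilon$, and let $K=\lfloor(1-2\sqrt\delta)/(4\nu^2)\rfloor$. For small $\nu$, $K>(1-\varepsilon)/(4\nu^2)$. For fixed $\nu$, $m$ is of order $\ln n$, and \eqref{eq:master} proves the claim.
\end{IEEEproof}

\begin{remark}
The number $2\nu$ appears on both sides. It is the largest turn that the defender of Theorem~\ref{thm:upper} absorbs without knowing when it comes. It is also the lateral speed $\alpha_bv_b$ of a break, up to the factor $1+7\delta$. In particular, there is no fixed exponent $a$ for which $n(\ln n)^a$ defenders suffice at every speed ratio and all large $n$.
\end{remark}

\subsection{Critical Speed}

The speed ratio is now allowed to depend on $n$.

\begin{theorem}[Speed against number]\label{thm:critical}
Let $\theta=\nu^2\ln n$ and $0\le\gamma\le\nu$.

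(i) There are absolute constants $c,C,\nu_1,n_1>0$ such that, for all $0<\nu\le\nu_1$ and $n\ge n_1$,
\[
c\,\frac{\ln(1+\theta)}{\nu^2}\le\ln\frac{N^*}n\le C\,\frac{\ln(1+\theta)}{\nu^2}.
\]

(ii) For every $\varepsilon\in(0,1)$, there are $\theta_\varepsilon>0$ and $n_\varepsilon$ such that $N^*\ge n^{2-\varepsilon}$ whenever $\theta\le\theta_\varepsilon$ and $n\ge n_\varepsilon$.
\end{theorem}

\begin{IEEEproof}
Fix one value of $\delta$ allowed in Theorem~\ref{thm:evade}.

(i) Let $\theta\ge1$. The upper bound follows by taking logarithms in Proposition~\ref{prop:uniform}. For the lower bound, $\nu\ge(\ln n)^{-1/2}$, so $\log_\lambda(\delta^3\nu n)\ge\ln n/(2\ln\lambda)$ for large $n$. Use \eqref{eq:master} with $K=\lfloor c_1/\nu^2\rfloor$, where the absolute constant $c_1$ is so small that $m\ge4\lambda m_0\theta$. Then
\[
N^*\ge\frac{\delta^3\nu}5\,2^K\,n(1+\theta)^K\ge n(1+\theta)^{c_1/(2\nu^2)}
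\]
for $\nu\le\nu_1$.

Let $\theta<1$. Then $\nu^{-2}\ln(1+\theta)$ lies between $(\ln2)\ln n$ and $\ln n$. The upper bound follows from \eqref{eq:static}. The lower bound follows from the case $\theta=1$, since $N^*$ is nonincreasing in $\nu$.

(ii) By monotonicity, assume $\theta=\theta_\varepsilon$, so that $\nu\to0$ as $n\to\infty$. Enlarge $\lambda$ until $54q_0\le\lambda^{-2+\varepsilon/2}$. Run the construction of Section~\ref{sec:att} on the ray of Theorem~\ref{thm:main}, with $k=\lfloor\log_\lambda(\delta^3\nu n)\rfloor$ levels and three changes. All marks have weight one, every nonempty segment counts as heavy, and the break rule is omitted.

By Lemma~\ref{lem:dodge} and the count in Lemma~\ref{lem:inv}(ii), each level multiplies the largest number of marks in a segment by at most $2\cdot3\cdot9q_0$. No mark reaches level $k$ if $4N<\lambda^{(2-\varepsilon/2)k}$. This holds for $N\le n^{2-\varepsilon}$ and large $n$.

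By \eqref{eq:len0}, $|J_{i+1}|\le(1+O(\beta^2))|J_i|+4\beta\ell_i$. Choose $\theta_\varepsilon$ so that $\beta^2k\le\lambda^2\theta_\varepsilon$ is small. An interval $J$ of level $j$ with $|J|\le5\ell_j$ is then crossed in a time of at most $2|J|+\ell_j\le5\ell_j/\delta$. This is the only time bound used for the dodge rule in the proof of Theorem~\ref{thm:evade}, and for the capture of $T$. Hence $A$ wins.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:critical} answers Problem~\ref{prob:speed}. For $\nu=\nu(n)\le\nu_1$, $N^*=n^{1+o(1)}$ if and only if $\nu\sqrt{\ln n}\to\infty$. If $\nu\sqrt{\ln n}\to0$, then $N^*=n^{2-o(1)}$, and mobility does not improve the exponent of the stationary dome.
\end{remark}

\subsection{Two Consequences}

The first consequence extends the shield of~\cite[Prop.~5]{zhao} to slower defenders.

\begin{corollary}
Let $\nu\in(0,1)$, $R$ and $r$ be fixed. A periodic deployment with arbitrarily few defenders per unit area intercepts any single attacker before it comes within $R$ of $\mathcal S$, provided that it starts above a height that depends on the deployment.
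\end{corollary}

\begin{IEEEproof}
Let $\Lambda\ge2R$. Every point of $\mathcal H$ at height at most $R$ lies within $\Lambda$ of a node of the square lattice of mesh $\Lambda$ in $\mathcal S$. Protect each node by Theorem~\ref{thm:upper}, with $\Lambda$ in place of $R$, against an attacker that starts at height at least $2\Lambda$. The number of defenders per node is $o(\Lambda^2)$ as $\Lambda\to\infty$.
\end{IEEEproof}

The second concerns the fast-robber game of~\cite{balister}, played on the grid graph $\{1,\dots,n\}^3$. The cops choose their vertices, and then the robber chooses his. In each round, every cop may move along one edge, and then the robber may follow a cop-free path of at most $V$ edges. The cops win if one of them reaches the robber.

\begin{corollary}
There are absolute constants $c,C,V_0>0$ such that, for $V\ge V_0$ and $n\ge n_0(V)$, the least number of cops that win lies between $n(\ln n)^{cV^2}$ and $n(\ln n)^{CV^2}$.
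\end{corollary}

\begin{IEEEproof}
For the lower bound, let a round last $V/4$ units of time, and interpolate the moves of the cops linearly, so that $\nu=4/V$. Apply Theorem~\ref{thm:evade} with a fixed $\delta$, $r=3V$, $\ell_0=\delta^3\nu n/4$, the largest allowed $K$, and then the largest allowed $m$. Let $\Gamma_0$ run around a circle of radius $n/4$ about the center of the cube. The robber starts at a vertex nearest to $\x_A(0)$, and in each round he takes a shortest path to a vertex nearest to the new $\x_A$. This path has at most $\sqrt3V/4+3\le V$ edges, and all its vertices are more than $V$ away from every cop. Since $K$ is of order $V^2$ and $m$ is of order $\ln n$ for fixed $V$, \eqref{eq:hyp} gives the bound.

For the upper bound, let a round last $V$ units of time, and interpolate the moves of the robber linearly. Simulate the team of Theorem~\ref{thm:upper} with $\nu=1/(3V)$, $r=1$ and $R=n$, guarding a ball that contains the cube. In three rounds, the integer part of each coordinate of a defender changes by at most one. A walker on $\mathbb Z^3$ that moves one edge per round can therefore stay within $O(1)$ of this defender. For each $z\in\mathbb Z^3$ with $|z|\le3V$, let a cop follow the translate of the walker by $z$, projected onto the cube. After the move of the cops that follows the simulated interception, the walker is within $V+O(1)$ of the robber. One of its cops then occupies his vertex.
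\end{IEEEproof}

\section{Conclusion}\label{sec:end}

This article has counted the slow defenders that are needed to protect a surface target, no faster than they are, from one airborne attacker. Firstly, a team of $C_\nu n(\ln n)^{\lfloor1/(4\nu^2)\rfloor}$ defenders has been shown to suffice at every speed ratio. Then, an attacker built from nested dodges and breaks has shown that the logarithms are necessary for small $\nu$, and that their exponent is asymptotic to $1/(4\nu^2)$ as $\nu\to0$. Finally, the passage from a nearly quadratic to a nearly linear team has been located at speed ratios of order $(\ln n)^{-1/2}$.

The results are asymptotic, and their constants have not been optimized. The exact exponent of the logarithm at a given speed ratio, the least speed ratio at which a linear team suffices, and the effect of bounded turn rates remain open.

\begin{thebibliography}{19}

\bibitem{isaacs}
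R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{liang}
L.~Liang, F.~Deng, Z.~Peng, X.~Li, and W.~Zha, ``A differential game for cooperative target defense,'' \emph{Automatica}, vol.~102, pp.~58--71, 2019.

\bibitem{garcia}
E.~Garcia, D.~W. Casbeer, and M.~Pachter, ``The complete differential game of active target defense,'' \emph{J. Optim. Theory Appl.}, vol.~191, pp.~675--699, 2021.

\bibitem{shi}
Y.~Shi, C.~Wang, S.~Li, and E.~Tian, ``Constructing barrier functions and optimal control for differential games in active defense,'' \emph{Automatica}, vol.~188, p.~112942, 2026.

\bibitem{zhao}
T.~Zhao, Z.~Ji, and L.~Zhao, ``Three-dimensional active defense of a surface target,'' arXiv:2611.39327, 2026.

\bibitem{hagedorn}
P.~Hagedorn and J.~V. Breakwell, ``A differential game with two pursuers and one evader,'' \emph{J. Optim. Theory Appl.}, vol.~18, pp.~15--29, 1976.

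\bibitem{chen}
L.~Chen and Y.~Xia, ``Cooperative capture strategy for a group of slower UAVs to intercept one faster intruder in 3-D space,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~61, no.~4, pp.~8757--8769, 2025.

\bibitem{chernousko}
F.~L. Chernous'ko, ``A problem of evasion from many pursuers,'' \emph{J. Appl. Math. Mech.}, vol.~40, no.~1, pp.~11--20, 1976.

\bibitem{abrahamsen}
M.~Abrahamsen, J.~Holm, E.~Rotenberg, and C.~Wulff-Nilsen, ``Escaping an infinitude of lions,'' arXiv:2012.11181, 2020.

\bibitem{balister}
P.~Balister, B.~Bollob\'as, B.~Narayanan, and A.~Shaw, ``Catching a fast robber on the grid,'' arXiv:1609.01002, 2016.

\bibitem{gillott}
B.~Gillott, ``A covering pursuit game,'' arXiv:2504.14265, 2025.

\bibitem{cohen}
N.~Cohen, F.~Mc~Inerney, N.~Nisse, and S.~P\'erennes, ``Study of a combinatorial game in graphs through linear programming,'' \emph{Algorithmica}, vol.~82, pp.~212--244, 2020.

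\bibitem{kinnersley}
W.~B. Kinnersley and N.~Townsend, ``Catching an infinitely fast robber on a grid,'' arXiv:2107.14193, 2021.

\bibitem{dorronsoro}
J.~R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~95, pp.~21--31, 1985.

\bibitem{jones}
P.~W. Jones, ``Rectifiable sets and the traveling salesman problem,'' \emph{Invent. Math.}, vol.~102, pp.~1--15, 1990.

\bibitem{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, ``Agnostic online learning,'' in \emph{Proc. 22nd Conference on Learning Theory}, 2009.

\bibitem{bollobas}
B.~Bollob\'as and I.~Leader, ``The angel and the devil in three dimensions,'' \emph{J. Combin. Theory Ser. A}, vol.~113, pp.~176--184, 2006.

\bibitem{erdos}
P.~Erd\H{o}s and J.~L. Selfridge, ``On a combinatorial game,'' \emph{J. Combin. Theory Ser. A}, vol.~14, pp.~298--301, 1973.

\bibitem{riesz}
F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood,'' \emph{J. London Math. Soc.}, vol.~7, pp.~10--13, 1932.

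\end{thebibliography}

\end{document}
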